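\documentclass[a4paper,10pt]{amsart}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\domain}{dom}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\ua}{u_\alpha^\delta}
\newcommand{\xa}{\xi_\alpha^\delta}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}

\begin{document}

\title[A Pointwise Proof of Convergence Rates]{A Pointwise Proof of Convergence Rates for non-quadratic Tikhonov Regularisation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{47A52; 49N45; 65J20}
\keywords{Convex regularisation; Bregman distance; fractional source conditions; spectral theorem}

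\begin{abstract}
We give a short proof of Grasmair's convergence rates for convex Tikhonov
regularisation on Hilbert spaces under fractional source conditions.
In a spectral representation of the operator, the optimality condition
becomes an equation between real numbers, which can be estimated by looking
at signs. One integration then gives an error bound that contains the basic
rates, the rates for $p$-convex functionals, and the higher order rates for
$q$-coconvex functionals.
\end{abstract}

\maketitle

\section{Introduction}

Let $F$ be a bounded linear operator between Hilbert spaces, and suppose that
$u^\dagger$ is to be recovered from data $v^\delta$ with
$\norm{v^\delta - Fu^\dagger} \le \delta$.
Tikhonov regularisation with a convex functional $\Reg$ approximates $u^\dagger$ by
\begin{equation}\label{eq:func}
\ua \in \argmin_u \Bigl(\frac12\norm{Fu-v^\delta}^2 + \alpha\Reg(u)\Bigr).
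\end{equation}
We are interested in the accuracy of this approximation under the source condition
\begin{equation}\label{eq:source}
\xi^\dagger = (F^*F)^\nu\omega^\dagger \in \partial\Reg(u^\dagger),
\qquad 0 < \nu \le 1.
\end{equation}

For $\Reg(u) = \frac12\norm{u}^2$, the classical analysis solves the optimality
condition for $\ua$ and estimates the resulting function of $F^*F$, see~\cite{EHN}.
For general $\Reg$ no such formula is available, and other techniques have been
developed. Burger and Osher~\cite{BurOsh04} obtained rates in the Bregman
distance for $\nu = 1/2$, and Resmerita~\cite{Res05} studied $\nu = 1$.
Other degrees of smoothness have been described by approximate source
conditions~\cite{Hei08,Hei09} and by variational inequalities, which are imposed on
the primal problem for low order rates~\cite{HKPS07,BotHof10} and on the dual
problem for higher order rates~\cite{Gra13,SprHoh19}.

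Rates for the whole scale~\eqref{eq:source} are due to Grasmair~\cite{Gra20},
who proves three separate theorems. The two for $\nu \le 1/2$ compare values of the
Tikhonov functional and then use an interpolation inequality for $F^*F$ and
Young's inequality with two or three weighted factors. The one for $\nu > 1/2$
moves the source condition to the data space, estimates the error of a dual
variable by interpolation for $FF^*$, and applies Young's inequality with three
other factors.

\subsection{Summary of results}

We show that a single, elementary argument suffices. The statement is as follows,
with the standing assumptions and the definitions collected in Section~\ref{se:prel}.

\begin{theorem}[{cf.~\cite[Thm.~1]{Gra20}}]\label{th:main}
Let~\eqref{eq:source} hold, and denote by $D$ the symmetric Bregman distance between
$\ua$ and $u^\dagger$, so that $\D_{\xi^\dagger}(\ua,u^\dagger) \le D$.
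\begin{itemize}
\item[(i)] If $0 < \nu \le 1/2$, then
\[
D \lesssim \delta^{2\nu}
\qquad\text{ for }\qquad
\alpha \sim \delta^{2-2\nu}.
\]
\item[(ii)] If $0 < \nu \le 1/2$ and $\Reg$ is locally $p$-convex, $p \ge 1$, then
\[
D \lesssim \delta^{\frac{2\nu p}{p-1+2\nu}}
\qquad\text{ for }\qquad
\alpha \sim \delta^{\frac{2p-2-2p\nu+4\nu}{p-1+2\nu}}.
\]
\item[(iii)] If $1/2 \le \nu \le 1$ and $\Reg$ is locally $q$-coconvex, $q \ge 1$, then
\[
D \lesssim \delta^{\frac{2\nu q}{1+2\nu q-2\nu}}
\qquad\text{ for }\qquad
\alpha \sim \delta^{\frac{2+2\nu q-4\nu}{1+2\nu q-2\nu}}.
\]
\end{itemize}
\end{theorem}

In~\cite{Gra20}, items (i) and (ii) are stated for the smaller quantity
$\D_{\xi^\dagger}(\ua,u^\dagger)$. Also, the parameter choice in (ii) is
stated there with the denominator $p-1+\nu$. That is a misprint: the proof
in~\cite{Gra20} arrives at the choice given above, and Section~\ref{se:misprint}
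shows that the printed one fails.

The idea is to diagonalise $F^*F$ even though $\Reg$ is not diagonal.
Then $D$ is the integral of the product of two functions, the error in the solution
and the error in the subgradient. Points where they have opposite signs can be
discarded. At the other points the two errors cannot cancel in the optimality
condition, which therefore bounds both of them.
We need no interpolation inequality, dual variable, or three-factor Young inequality.
The only operator theory used is the spectral theorem and the polar decomposition,
which also underlie the interpolation inequality and the range identity quoted
in~\cite{Gra20}.

Starting from the optimality condition is standard in estimates of the symmetric
Bregman distance, see~\cite{BurResHe07,Gra13} and~\cite[Sec.~5]{Gra20}.
In~\cite{BenBur13} this condition is tested with generalised singular vectors that
depend on $\Reg$. For quadratic regularisation, the representation of $F^*F$ as a
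multiplication operator is used, for instance, in~\cite{Elb}, where low and high
orders are also treated together. The contribution of this paper is the sign
argument of Section~\ref{se:basic}, of which we know no earlier use in this context.

\section{Mathematical preliminaries}\label{se:prel}

We work in the setting of~\cite{Gra20}. The operator $F\colon U \to V$ is linear and
bounded, and $U$, $V$ are real Hilbert spaces; complex spaces are regarded as real ones.
The functional $\Reg\colon U \to [0,+\infty]$ is proper, convex, lower semi-continuous
and coercive, so that~\eqref{eq:func} has a solution.
Rates are understood as $\delta \to 0$, with constants that depend neither on
$v^\delta$ nor on the choice of the minimiser.

\subsection{Bregman distances and convexity}

For $\xi \in \partial\Reg(u)$ we write
\[
\D_\xi(\tilde u,u) := \Reg(\tilde u) - \Reg(u) - \langle\xi,\tilde u - u\rangle \ge 0.
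\]
The optimality condition for~\eqref{eq:func} reads
\begin{equation}\label{eq:opt}
\xa := -\frac1\alpha F^*(F\ua - v^\delta) \in \partial\Reg(\ua),
\end{equation}
and the symmetric Bregman distance in Theorem~\ref{th:main} is the finite number
\[
D := \D_{\xi^\dagger}(\ua,u^\dagger) + \D_{\xa}(u^\dagger,\ua)
= \langle \ua - u^\dagger, \xa - \xi^\dagger\rangle.
\]

\begin{definition}[\cite{Gra20}]\label{de:convex}
Let $1 \le p,\,q < +\infty$. The functional $\Reg$ is \emph{locally $p$-convex}
if, given $u \in \domain\partial\Reg$ and $r > 0$, there is $c > 0$ with
\[
c\norm{\tilde u - u}^p \le \D_\xi(\tilde u,u)
\qquad\text{ whenever } \xi \in \partial\Reg(u),\ \norm{\tilde u - u} \le r.
\]
It is \emph{locally $q$-coconvex} if, given $r > 0$, there is $c > 0$ with
\[
c\norm{\xi_1-\xi_2}^q \le \langle \xi_1-\xi_2,u_1-u_2\rangle
\qquad\text{ whenever } \xi_i \in \partial\Reg(u_i),\ \norm{u_i} \le r.
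\]
\end{definition}

\subsection{Spectral representation}\label{se:spectral}

The spectral theorem states that a bounded self-adjoint operator is unitarily
equivalent to multiplication by a bounded real function on some space $L^2(\mu)$;
see~\cite{Hal63}. Its proof by cyclic subspaces is the same for real and complex
scalars. We may therefore assume that $U = L^2(\mu)$ and that
\[
(F^*F)^s u = \sigma^{2s}u \qquad\text{ for all } s > 0,\ u \in U,
\]
with a bounded measurable function $\sigma \ge 0$.
By the polar decomposition, $F = W(F^*F)^{1/2}$ with $\norm{W} \le 1$, and thus
\begin{equation}\label{eq:noise}
F^*(v^\delta - Fu^\dagger) = \sigma\eta,
\qquad\text{ where } \eta := W^*(v^\delta - Fu^\dagger),\quad \norm{\eta} \le \delta.
\end{equation}
For compact $F$ this is the singular value decomposition, and the integrals below are sums.

\section{Basic error estimate}\label{se:basic}

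We begin with a statement about real numbers.

\begin{lemma}\label{le:sign}
Let $\alpha > 0$, $\sigma \ge 0$, $0 < \nu \le 1$, and let $e$, $g$, $\eta$, $\omega \in \mathbb{R}$ satisfy
\begin{equation}\label{eq:scalar}
\sigma^2 e + \alpha g = \sigma\eta - \alpha\sigma^{2\nu}\omega.
\end{equation}
If $eg > \eta^2/\alpha$, then $\abs{e}^\nu\abs{g}^{1-\nu} \le 2\alpha^\nu\abs{\omega}$.
\end{lemma}

\begin{proof}
We have $\sigma > 0$, as otherwise $g = 0$. Since $e$ and $g$ have the same sign,
\[
S := \sigma^2\abs{e} + \alpha\abs{g} = \abs{\sigma^2 e + \alpha g}
\le \sigma\abs{\eta} + \alpha\sigma^{2\nu}\abs{\omega}.
\]
Moreover $\sigma\abs{\eta} \le \sigma\sqrt{\alpha eg} \le S/2$, and hence
$S \le 2\alpha\sigma^{2\nu}\abs{\omega}$. Both summands of $S$ are at most $S$, so
\[
(\sigma^2\abs{e})^\nu(\alpha\abs{g})^{1-\nu} \le S \le 2\alpha\sigma^{2\nu}\abs{\omega}.
\]
Now divide by $\sigma^{2\nu}\alpha^{1-\nu}$.
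\end{proof}

The conclusion no longer contains $\sigma$. Integrating it gives an error estimate
that requires no additional convexity.

\begin{theorem}\label{th:basic}
Let~\eqref{eq:source} hold, and set
\[
(m,h) := \begin{cases}
(1-\nu,\ \ua - u^\dagger) & \text{ if } \nu \le 1/2,\\
(\nu,\ \xa - \xi^\dagger) & \text{ if } \nu \ge 1/2.
\end{cases}
\]
Then, for all $\alpha > 0$,
\begin{equation}\label{eq:basic}
D \le \frac{\delta^2}{\alpha}
+ \bigl(2\alpha^\nu\norm{\omega^\dagger}\,\norm{h}^{2m-1}\bigr)^{1/m}.
\end{equation}
For $\nu = 1/2$ the factor $\norm{h}^{2m-1}$ is read as $1$, and either choice of $h$ may be used.
\end{theorem}

\begin{proof}
Let $e := \ua - u^\dagger$, $g := \xa - \xi^\dagger$ and $\omega := \omega^\dagger$,
so that $D = \int eg\,d\mu$. By~\eqref{eq:opt},
\[
F^*Fe + \alpha g = F^*(v^\delta - Fu^\dagger) - \alpha\xi^\dagger.
\]
In view of~\eqref{eq:source} and~\eqref{eq:noise}, this says that~\eqref{eq:scalar}
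holds almost everywhere. At points with $eg > \eta^2/\alpha$, the definition of
$(m,h)$ and Lemma~\ref{le:sign} give
\[
(eg)^m = \abs{e}^\nu\abs{g}^{1-\nu}\abs{h}^{2m-1} \le 2\alpha^\nu\abs{\omega}\,\abs{h}^{2m-1}.
\]
Consequently we have, almost everywhere,
\[
eg \le \frac{\eta^2}{\alpha} + (2\alpha^\nu)^{1/m}\abs{\omega}^{1/m}\abs{h}^{2-1/m}.
\]
Integrate, and apply H\"older's inequality
$\int\abs{\omega}^s\abs{h}^{2-s}\,d\mu \le \norm{\omega}^s\norm{h}^{2-s}$
with $s = 1/m \in [1,2]$.
\end{proof}

\section{Convergence rates}\label{se:rates}

The three cases of Theorem~\ref{th:main} differ only in the power of $D$ that bounds $\norm{h}$.

\begin{proof}[Proof of Theorem~\ref{th:main}]
For each of the three parameter choices, $\delta^2/\alpha$ is bounded.
Comparing $\ua$ with $u^\dagger$ in~\eqref{eq:func} gives
$\Reg(\ua) \le \Reg(u^\dagger) + \delta^2/(2\alpha)$, so $\ua$ is bounded by coercivity.
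Together with Definition~\ref{de:convex}, this yields a constant $K > 0$ such that
\begin{equation}\label{eq:theta}
\norm{h} \le K D^\theta,
\end{equation}
where $\theta = 0$ in (i), $\theta = 1/p$ in (ii), and $\theta = 1/q$ in (iii).

If $D > 2\delta^2/\alpha$, then~\eqref{eq:basic} and~\eqref{eq:theta} imply
$(D/2)^m \le 2\alpha^\nu\norm{\omega^\dagger}(KD^\theta)^{2m-1}$, that is,
\[
D^\kappa \le C\alpha^\nu
\qquad\text{ with }\quad
\kappa := m - \theta(2m-1),\quad C := 2^{m+1}K^{2m-1}\norm{\omega^\dagger}.
\]
Here $\kappa = (1-m) + (1-\theta)(2m-1)$ is positive unless $\nu = q = 1$.
Apart from that case, we have shown that
\begin{equation}\label{eq:bound}
D \le \max\Bigl\{\frac{2\delta^2}{\alpha},\ (C\alpha^\nu)^{1/\kappa}\Bigr\},
\end{equation}
and therefore
\[
D \lesssim \delta^{\frac{2\nu}{\kappa+\nu}}
\qquad\text{ for }\qquad
\alpha \sim \delta^{\frac{2\kappa}{\kappa+\nu}}.
\]
These are the assertions (i), (ii) and (iii), because $\kappa$ equals, respectively,
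\[
1-\nu,\qquad \frac{p-1-p\nu+2\nu}{p},\qquad \frac{1+\nu q-2\nu}{q}.
\]

The remaining case $\nu = q = 1$ is degenerate, in that $D = 0$. To see this, recall that
the proximal mapping $P = (I+\partial\Reg)^{-1}$ is defined on all of $U$ and
non-expansive~\cite{BauCom}. Let $z_t$, $0 \le t \le 1$, run through the segment from
$u^\dagger + \xi^\dagger$ to $\ua + \xa$, and put $u_t := Pz_t$ and
$\xi_t := z_t - u_t \in \partial\Reg(u_t)$. The path $u_t$ is continuous, and
$1$-coconvexity gives $c\norm{\xi_s-\xi_t} \le \norm{\xi_s-\xi_t}\,\norm{u_s-u_t}$.
Thus $\xi_t$ is locally constant, and $\xi^\dagger = \xi_0 = \xi_1 = \xa$.
\end{proof}

\begin{remark}
For $\kappa > 0$, the bound~\eqref{eq:bound} holds for arbitrary $\alpha$ as long as
$\delta^2/\alpha$ is bounded. It therefore also gives the three estimates in terms
of $\alpha$ and $\delta$ proved in~\cite[Secs.~3--5]{Gra20}, the last of which has
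an undefined exponent when $\kappa = 0$.
Coercivity was used only for the existence and boundedness of $\ua$, and can be replaced
by any condition that ensures these, such as the one in~\cite[Rem.~4]{Gra20}.
\end{remark}

\section{Examples}

Applications of Theorem~\ref{th:main} to $\ell^p$, $L^p$, total variation and Huber
regularisation are discussed in~\cite[Sec.~6]{Gra20}. We restrict ourselves to two
computations with $\Reg(u) = \frac12\norm{u}^2$.

\subsection{Quadratic regularisation}

Here $\xa - \xi^\dagger = \ua - u^\dagger$, so~\eqref{eq:theta} holds for all $\nu$
and $\alpha$ with $K = 1$ and $\theta = 1/2$. Thus $\kappa = 1/2$,
and~\eqref{eq:bound} yields
\[
\norm{\ua - u^\dagger}
\le \max\bigl\{\delta\sqrt{2/\alpha},\ 4\norm{\omega^\dagger}\alpha^\nu\bigr\},
\qquad 0 < \nu \le 1.
\]
Up to the constants, this is the classical estimate.

\subsection{The parameter choice for $p$-convex functionals}\label{se:misprint}

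Let $U = V = \ell^2$ with unit vectors $b_n$, let $Fb_n = b_n/n$, and let $u^\dagger = 0$.
The assumptions of Theorem~\ref{th:main}(ii) hold with $p = 2$ and any $0 < \nu \le 1/2$.
The denominator $p-1+\nu$ would lead to $\alpha = \delta^{2/(1+\nu)}$.
For $\delta = n^{-1-\nu}$ and $v^\delta = \delta b_n$ we would then have
$\alpha = n^{-2}$ and $\ua = \frac12 n\delta\, b_n$, whence
\[
\D_{\xi^\dagger}(\ua,u^\dagger) = \frac18\,\delta^{\frac{2\nu}{1+\nu}}.
\]
This is not $O(\delta^{4\nu/(1+2\nu)})$, so the misprint mentioned in the introduction
has to be corrected.

\section{Conclusion}

Although convex Tikhonov regularisation has no solution formula, its error can be
estimated point by point in a spectral representation of $F^*F$. The low order and the
higher order rates come from the same bound on $\abs{e}^\nu\abs{g}^{1-\nu}$.
The threshold $\nu = 1/2$ merely decides whether a power of $\abs{e}$ or of $\abs{g}$
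is needed to complete this expression to a power of $eg$. This explains why
$p$-convexity helps below the threshold and $q$-coconvexity above it.

The argument relies on the source element $\omega^\dagger$ and on the Hilbert space
structure. It does not replace variational inequalities where weaker smoothness
assumptions, Banach spaces or non-linear operators are concerned.

\end{document}
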